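# A Short Proof of the Coverage Bounds for Two-Step Weak Signal Inference

Claude

*Autonomous unpublished manuscript*

**Abstract.** Confidence intervals based on asymptotic theory for penalized estimators can cover weak signals poorly. Shi and Qu (2017) proposed a two-step interval as a remedy, and bounded its gain in coverage from below under an orthogonal design. Their proof compares two piecewise formulas over many subintervals. We give a short proof of the same bounds, with all of their constants and for both ranges of the tuning parameter. The proof compares the coverage events directly. It rests on two elementary lemmas, one for each side of the selection threshold, and it also improves the uniform bound on the possible loss of coverage.

## 1. Introduction

Penalized methods such as the Lasso [6], SCAD [1] and the adaptive Lasso [9] select variables by shrinking some estimates to zero. A coefficient near the selection threshold is selected in some samples and missed in others, and large sample intervals for it are unreliable.

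Several authors study this problem in finite samples. Pötscher and Schneider [4] compute minimal coverage probabilities of intervals based on thresholding estimators. Van Zwet and Cator [7] show that the usual interval undercovers, conditionally on significance, when power is low. Lee et al. [2] construct intervals with exact coverage given selection; see [3] for a review.

The work closest to ours is that of Shi and Qu [5]. They lower the selection threshold and report a least square interval for each coefficient classified as weak. Their main result, Theorems 1 and 2 of [5], bounds from below the difference between the coverage of this procedure and that of the asymptotic interval. Zhang et al. [8] extend the procedure to likelihood models. We know of no proof of the finite sample bounds other than the original one.

That proof starts from piecewise formulas for the two coverage rates and from lemmas on their monotonicity. Below the selection threshold, it compares their derivatives. Above the threshold, it considers six subintervals under each of three orderings of the break points, and five more subintervals for large tuning parameters.

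In this paper we prove both theorems without the piecewise formulas. Below the threshold, we use the fact that the two-step procedure selects the coefficient and misses it with probability at most $\alpha$. Above the threshold, we use the fact that a conditional coverage rate cannot decrease when covered outcomes are added to the conditioning event. This gives a single inequality from which every bound in that range follows, whatever the order of the break points. No result of [5] is assumed.

Section 2 sets up the model. Section 3 describes the two procedures and states the theorems, and Section 4 gives a brief discussion. The complete proof is in the Appendix.

## 2. Penalized least square estimation

Let $\boldsymbol y=\boldsymbol X\boldsymbol\theta+\boldsymbol\varepsilon$, where $\boldsymbol\varepsilon\sim N(\boldsymbol 0,\sigma^2\boldsymbol I_n)$ and $\boldsymbol X^T\boldsymbol X=n\boldsymbol I$. As in the theory of [5], $\sigma$ and the tuning parameter $\lambda$ are given.

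Fix one coefficient $\theta$, and let $\hat\theta\sim N(\theta,\sigma^2/n)$ be its least square estimator. The adaptive Lasso estimator is
$$
\big(|\hat\theta|-\lambda/|\hat\theta|\big)_+\operatorname{sgn}(\hat\theta).
$$
It is nonzero exactly when $|\hat\theta|>\sqrt\lambda$, and its bias-corrected version is then $\hat\theta$. The standard error attached to it in [5] is $\tilde\sigma(\theta)/\sqrt n$, where $\tilde\sigma(\theta)=\sigma\theta^2/(\theta^2+\lambda)$.

Dividing $\theta$, $\hat\theta$ and $\sqrt\lambda$ by $\sigma/\sqrt n$ changes none of the events below. We therefore take $\sigma/\sqrt n=1$, so that $Z=\hat\theta-\theta$ has the standard normal distribution function $\Phi$. By symmetry, we take $\theta\ge0$.

## 3. Weak signal inference

### 3.1. The two procedures

Let $1-\alpha$ be the confidence level and $\tau$ the tolerated false-positive rate. Write $z_\gamma=\Phi^{-1}(1-\gamma)$ and $z=z_{\alpha/2}$, and put
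$$
\nu_0=\sqrt\lambda,\quad \nu_1=z_{\tau/2},\quad \nu_2=\nu_0+z,\quad \nu_3=\nu_1+z,\quad \nu_4=\nu_0+2z .
$$
The asymptotic interval has half-width
$$
w=w(\theta)=\frac{z\,\theta^2}{\theta^2+\nu_0^2}.
$$

The asymptotic procedure selects the variable when $|\hat\theta|>\nu_0$, and uses $\hat\theta\pm w$. The two-step procedure selects it when $|\hat\theta|>\nu_1$. It uses $\hat\theta\pm z$ if $|\hat\theta|\le\nu_2$, and $\hat\theta\pm w$ otherwise. For the two procedures, the events that $\theta$ is both selected and covered are
$$
\begin{aligned}
A&=\{|\hat\theta|>\nu_0,\ |Z|<w\},\\
B&=\{\nu_1<|\hat\theta|\le\nu_2,\ |Z|<z\}\cup\{|\hat\theta|>\nu_2,\ |Z|<w\}.
\end{aligned}
$$
The coverage rates given selection, and their difference, are
$$
CR_1(\theta)=\frac{P(A)}{P(|\hat\theta|>\nu_0)},\qquad
CR(\theta)=\frac{P(B)}{P(|\hat\theta|>\nu_1)},\qquad
\Delta(\theta)=CR(\theta)-CR_1(\theta).
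$$
These are the quantities compared in [5], where equations (4.8) and (4.9) write the same two ratios in terms of $\Phi$.

### 3.2. Finite sample theory

The conditions of [5] are:

- (C1) $\tau\ge\alpha$;
- (C2) $(\alpha+\tau)/2<\Phi(-z/2)$.

In both theorems $\nu_0>z$, so $0\le w'(\theta)\le z\nu_0/(\theta^2+\nu_0^2)<1$. The functions $\theta\pm w(\theta)$ thus increase strictly from $0$ to $\infty$, and the equations
$$
c_1+w(c_1)=\nu_0,\quad c_2-w(c_2)=\nu_0,\quad c_3+w(c_3)=\nu_2,\quad c_4-w(c_4)=\nu_2
\tag{3.1}
$$
determine four positive points. We also write
$$
\kappa=\frac{\alpha(1-\alpha)}{2-\alpha}<\frac\alpha2 .
$$

**Theorem 1** (Shi and Qu). *Assume (C1), (C2) and $z<\nu_0<\nu_3$. Then:*

*(a) on $[0,c_1]$, $\ \Delta(\theta)\ge1-\alpha/\tau$;*

*(b) on $[c_1,\nu_0]$, $\ \Delta(\theta)\ge\frac{2}{1+\alpha}-2\Phi(z/2)>0$;*

*(c) on $[\nu_0,\infty)$, $\ \Delta(\theta)>-\alpha/2$, and the bounds in Table 1 hold.*

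**Table 1.** Lower bounds for $\Delta(\theta)$ on $[\nu_0,\infty)$.

| Row | Ordering | Range of $\theta$ | Lower bound |
|---|---|---|---|
| 1 | any | $[\nu_0,\min\{\nu_3,c_3\}]$ | $-4(1-\alpha/2)\Phi(-3z/2)$ |
| 2 | $c_3<\nu_3<c_2$ | $[c_3,\nu_3]$ | $-2\Phi(-3z/2)$ |
| 3 | $c_3<c_2<\nu_3$ | $[c_3,c_2]$ | $-2(1-\alpha)\Phi(-3z/2)$ |
| 4 | $c_3<c_2<\nu_3$ | $[c_2,\nu_3]$ | $-(1-\alpha)\Phi(-2z)/\Phi(z/2)^2$ |
| 5 | $c_3<\nu_3<c_2$ | $[\nu_3,c_2]$ | $-\kappa-4(1-\alpha)\Phi(-2z)/(2-\alpha)^2$ |
| 6 | $\nu_3<c_3<c_2$ | $[\nu_3,c_2]$ | $-\alpha/2$ |
| 7 | any | $[\max\{\nu_3,c_2\},c_4]$ | $-\kappa-4(1-\alpha)\Phi(-2z)/(2-\alpha)^2$ |
| 8 | any | $[c_4,\nu_4]$ | $-(1-\alpha)\Phi(-3z/2)/\Phi(3z/2)^2$ |
| 9 | any | $[\nu_4,\infty)$ | $-(1-\alpha)\Phi(-2z)/\Phi(2z)^2$ |

**Theorem 2** (Shi and Qu). *Assume (C1), (C2) and $\nu_0\ge\nu_3$. Then:*

*(a) on $[0,\min\{\nu_3,c_1\}]$, $\ \Delta(\theta)\ge1-\alpha/\tau$;*

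*(b) on $[\nu_3,\nu_0]$, $\ \Delta(\theta)\ge2-\alpha-2\Phi(z/2)$; and if $c_1<\nu_3$, then on $[c_1,\nu_3]$, $\ \Delta(\theta)\ge\Phi(-z/2)-\alpha/2$;*

*(c) on $[\nu_0,\infty)$, $\ \Delta(\theta)>-\alpha/2$.*

The bound in (a) is displayed in [5] as $1-\alpha/\tau>0$. Its positivity requires $\tau>\alpha$, which is the choice made there. In the boundary case $\tau=\alpha$ of (C1), we have $\Delta(0)=0$.

## 4. Summary and discussion

The proof gives somewhat more than the theorems state. For every $\nu_0>z$, it shows that $\Delta(\theta)\ge-\kappa$ on all of $[\nu_0,\infty)$. The second term in rows 5 and 7 can therefore be dropped. The squares in rows 8 and 9 can also be removed.

The proof that $\Delta(\theta)\ge-\kappa$ on $[\nu_0,\infty)$ uses nothing about the half-width except $w\le z$. This bound thus remains valid when both procedures replace $w(\theta)$, which involves the true coefficient, by an estimate such as $w(\hat\theta)$. We make no such claim for parts (a) and (b).

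Our argument also replaces two incomplete steps in the arXiv source of [5]. The quotient rule used there for Theorem 1(b) omits the derivative of the denominator. For row 3, the supplement reaches the constant $4(1-\alpha)$ rather than the stated $2(1-\alpha)$. Both bounds are proved below as stated.

Some ingredients are shared with [5]. These are the estimates (A.2) for the break points, the use of a one-sided selection probability in (A.3), and the short estimates behind Theorem 2(b). Bounding a conditional error rate by $\alpha$ over the selection probability is also a standard device. The simplification comes from Lemma 2, and from the use of Lemma 1 in place of the comparison of derivatives.

## Appendix A. Notation and proofs

### A.1. Notation

Assume (C1), (C2) and $\nu_0>z$. We suppress the argument $\theta$ and put
$$
q=\Phi(-z/2),\qquad p=P(\hat\theta>\nu_0),\qquad m=P(B),\qquad s=P(|\hat\theta|>\nu_1),
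$$
so that $CR=m/s$. The two conditions give $\alpha<q$ and $\alpha/2\le\tau/2<q$. Hence
$$
\alpha<q<1/2,\qquad z/2<\nu_1\le z<\nu_0. \tag{A.1}
$$

The function $w$ is increasing, with $0\le w<z$ and $w(\nu_0)=z/2$. By (3.1), $c_1$ lies below $\nu_0$, while $c_2$, $c_3$ and $c_4$ lie above it. Using (3.1) again,
$$
c_1\ge\nu_0-z/2,\qquad c_2\ge\nu_0+z/2,\qquad c_4\ge\nu_0+3z/2. \tag{A.2}
$$

On $A$ we have $\hat\theta>\theta-z>-\nu_0$, so
$$
A\subset\{\nu_0<\hat\theta<\theta+w\}.
$$
Since $P(|\hat\theta|>\nu_0)\ge p$, we also have
$$
CR_1\le P(A)/p. \tag{A.3}
$$

### A.2. Lemmas

**Lemma 1.** *Let $0\le\theta\le\nu_0$. Then*
$$
B=\{|\hat\theta|>\nu_1,\ |Z|<z\}\qquad\text{and}\qquad s\le m+\alpha .
$$
*Moreover, $CR_1=0$ if $\theta\le c_1$, and $CR_1\le1-q/p\le1-2q$ if $\theta\ge c_1$.*

*Proof.* If $|Z|<z$, then $|\hat\theta|<\nu_2$. This gives the form of $B$, and so $s-m\le P(|Z|\ge z)=\alpha$.

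If $\theta\le c_1$, then $\theta+w\le\nu_0$ and $A$ is empty. If $\theta\ge c_1$, then $\nu_0\le\theta+w\le\theta+z/2$, so
$$
P(A)\le P(\nu_0<\hat\theta<\theta+z/2)=p-q.
$$
Now apply (A.3) and $p\le1/2$. ∎

**Lemma 2.** *Let $\theta\ge\nu_0$. Let $u$ be the point of $[\nu_1,\nu_0]$ nearest to $\theta-z$, and let $r=P(\hat\theta>u)$. Then*
$$
\Delta\ge-m\Big(\frac1r-\frac1s\Big).
$$

*Proof.* The event $E=\{u<\hat\theta\le\nu_0\}$ has probability $r-p$ and is disjoint from $A$. If $E$ is nonempty, then $u\ge\max\{\nu_1,\theta-z\}$, so $\nu_1<\hat\theta\le\nu_2$ and $-z<Z\le0$ on $E$. Thus $E\subset B$. Also $A\subset B$, because $\nu_1<\nu_0$ and $w\le z$. By (A.3) and $CR_1\le1$,
$$
m\ge P(A)+(r-p)\ge p\,CR_1+(r-p)\,CR_1=r\,CR_1 .
$$
Hence $\Delta=m/s-CR_1\ge m/s-m/r$. ∎

### A.3. Proof of Theorems 1 and 2

**Part (a) of both theorems.** The normal probability of an interval of fixed length is largest when the interval is centered at the mean. Hence $s\ge P(|Z|>\nu_1)=\tau$. For $\theta\le c_1$, Lemma 1 gives
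$$
\Delta=m/s\ge1-\alpha/s\ge1-\alpha/\tau .
$$

**Part (b) of Theorem 1.** By Lemma 1, $B$ contains $\{\nu_0<\hat\theta<\theta+z\}$, so $m\ge p-\alpha/2$. Since $p\le1/2$, it follows that $m+\alpha\ge(1+\alpha)p$. Lemma 1 and $q>\alpha$ now give
$$
\Delta\ge\frac{m}{m+\alpha}-\Big(1-\frac qp\Big)
=\frac qp-\frac{\alpha}{m+\alpha}
\ge\frac1p\Big(q-\frac{\alpha}{1+\alpha}\Big)
\ge2\Big(q-\frac{\alpha}{1+\alpha}\Big)>0 .
$$
The last positive quantity equals $\frac2{1+\alpha}-2\Phi(z/2)$.

**Part (b) of Theorem 2.** On $[0,\nu_0]$ we have $CR\ge m$ and, by Lemma 1, $CR_1\le1-2q$.

If $\nu_3\le\theta\le\nu_0$, then $\theta-\nu_1\ge z$, so $B=\{|Z|<z\}$. Thus $\Delta\ge2q-\alpha=2-\alpha-2\Phi(z/2)$.

If $c_1\le\theta\le\nu_3$, then (A.2) and $\nu_0\ge\nu_3$ give $\theta-\nu_1\ge z/2$, so $B\supset\{-z/2<Z<z\}$. Thus $m\ge1-q-\alpha/2$ and $\Delta\ge q-\alpha/2$.

**Part (c) of both theorems.** Let $\theta\ge\nu_0$. Since $B\subset\{|Z|<z\}$, we have $m\le1-\alpha$. We apply Lemma 2 on each side of $\nu_3$. Rows 5–9 of Table 1 lie to the right of $\nu_3$, and rows 1–4 lie to the left.

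*Suppose $\theta\ge\nu_3$.* Then $u=\min\{\theta-z,\nu_0\}$, so $r=\Phi(d)$ with $d=\max\{z,\theta-\nu_0\}$. As $s\le1$, Lemma 2 gives
$$
\Delta\ge-(1-\alpha)\frac{\Phi(-d)}{\Phi(d)} .
$$
The right side increases with $d$ and equals $-\kappa$ at $d=z$. This proves $\Delta\ge-\kappa>-\alpha/2$, and hence rows 5–7. Rows 8 and 9 follow because $d\ge3z/2$ for $\theta\ge c_4$, $d\ge2z$ for $\theta\ge\nu_4$, and $\Phi\ge\Phi^2$.

*Suppose $\theta\le\nu_3$.* Then $u=\nu_1$, $r=\Phi(\theta-\nu_1)\ge1/2$ and $s=r+\Phi(-\theta-\nu_1)$. Lemma 2 gives
$$
\Delta\ge-\frac{m}{r^2}\,\Phi(-\theta-\nu_1). \tag{A.4}
$$
If $\theta\ge c_2$, then (A.1) and (A.2) give $\theta-\nu_1\ge z/2$ and $\theta+\nu_1\ge2z$. In that case (A.4) yields row 4.

For rows 1–3, note that $\theta>z$ forces $B\subset\{\nu_1<\hat\theta<\theta+z\}$. Therefore
$$
m\le r-\alpha/2\le2(1-\alpha)r^2,
$$
where the second inequality holds because the difference is $(2r-1)\{(1-\alpha)r-\alpha/2\}\ge0$. Since $\theta+\nu_1\ge3z/2$, (A.4) gives
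$$
\Delta\ge-2(1-\alpha)\Phi(-3z/2), \tag{A.5}
$$
which implies rows 1–3.

Finally, $\Phi$ is log-concave, so $q\,\Phi(-3z/2)\le\Phi(-z)^2=\alpha^2/4$. As $q>\alpha$, we get $\Phi(-3z/2)<\alpha/4$. Then (A.5) gives $\Delta>-\alpha(1-\alpha)/2>-\kappa>-\alpha/2$. ∎

## References

[1] Fan, J. and Li, R. (2001). Variable selection via nonconcave penalized likelihood and its oracle properties. *J. Amer. Statist. Assoc.* **96**, 1348–1360.

[2] Lee, J. D., Sun, D. L., Sun, Y. and Taylor, J. E. (2016). Exact post-selection inference, with application to the lasso. *Ann. Statist.* **44**, 907–927.

[3] Neufeld, A., Perry, R. and Witten, D. (2026). Inference conditional on selection: a review. arXiv:2604.09779.

[4] Pötscher, B. M. and Schneider, U. (2010). Confidence sets based on penalized maximum likelihood estimators in Gaussian regression. *Electron. J. Stat.* **4**, 334–360.

[5] Shi, P. and Qu, A. (2017). Weak signal identification and inference in penalized model selection. *Ann. Statist.* **45**, 1214–1253. arXiv:1611.04638. Numbering refers to the arXiv version.

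[6] Tibshirani, R. (1996). Regression shrinkage and selection via the lasso. *J. Roy. Statist. Soc. Ser. B* **58**, 267–288.

[7] van Zwet, E. W. and Cator, E. A. (2020). The significance filter, the winner's curse and the need to shrink. arXiv:2009.09440.

[8] Zhang, Y., Shi, P., Zhu, Z., Wang, L. and Qu, A. (2023). Weak signal identification and inference in penalized likelihood models for categorical responses. *Statist. Sinica* **33**, 759–786.

[9] Zou, H. (2006). The adaptive lasso and its oracle properties. *J. Amer. Statist. Assoc.* **101**, 1418–1429.
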